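\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,mathtools,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{Ad Hoc Teams Can Match Their Weakest Member:\\ Horizon-Free Guarantees from One-Way Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much reward a team must lose because its members plan with different accuracies. The setting is a turn-taking stochastic game with effective horizon $H$, in which each player has a private capability type and can simulate the types below its own. Let $\eps$ be $H$ times the Bellman residual bound of the weakest member, so that copies of that member would have regret $O(\eps)$. Without simulation, we show that two players can be forced to regret $\Omega(\eps H)$, even if one of them is optimal and they share randomness and signal through their actions. Our main result is that one-way simulation removes the factor $H$. A deterministic protocol has regret $O(\eps)$ in a single episode, for any number of players and types, although nobody knows who is weakest. The protocol also has optimal dependence on evaluation noise. If the players do not know their own accuracies, a logarithmic factor is necessary and a polylogarithmic factor suffices. Finally, teams with two distinct types can compete with the policy they would play if all types were public, while teams with three cannot.
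\end{abstract}

\section{Introduction}

Agents that share a task seldom have the same computational budget, and mixing them can be harmful. In the Wall of Fire game of \citet{jin}, an expert steers toward a reward that a novice cannot see, the novice steers back, and the pair does worse than two novices. Each move is reasonable by its author's standards, but the cost of the disagreement is paid again on every turn.

\citet{jin} model this problem with private, totally ordered capability types, in which stronger agents can simulate weaker ones. They prove that the agents can keep consistent beliefs about one another's types, and they show experimentally that this helps. They do not bound the team's return. The difficulty is that a surprising move can come either from a weaker teammate, who should be accommodated, or from a stronger one, who should be trusted. Every player faces this ambiguity at once, and mistakes cannot be undone.

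We determine what return can be guaranteed in this model. The main finding is that one-way simulation lets a mixed team recover, up to a constant, the guarantee of a team made of copies of its weakest member. The protocol infers no types. Each player estimates the regret that the team has already incurred, and retreats to a coarser planner when that regret justifies doing so. Table~\ref{tab} lists the results. The upper bounds are deterministic and use no messages. The lower bounds allow signaling and shared randomness.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\toprule
Setting & Worst-case regret & Theorems\\
\midrule
No simulation & $\Theta(\eps H)$ & \ref{thm:nosim}\\
Simulation, known errors & $\Theta(\eps)$ & \ref{thm:main}\\
Simulation, known errors, noise $\eta$ & $\Theta(\eps+\eta H)$ & \ref{thm:main}, \ref{thm:nosim}\\
Simulation, relative errors & $\Theta(\eps\log M)$ & \ref{thm:relative}, \ref{thm:log}\\
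Simulation, unknown errors & $\Omega(\eps\log M)$, $O(\eps\log M\log^2K)$ & \ref{thm:unknown}, \ref{thm:log}\\
\midrule
Informed benchmark $\Delta$, two types present & $O\big((N+K+\log\frac{2H}{\rho})(\Delta+\rho)\big)$ & \ref{thm:two}\\
Informed benchmark $\Delta$, three types present & $\Omega(H)$ with $\Delta=O(1)$ & \ref{thm:three}\\
\bottomrule
\end{tabular}
\caption{Results for $N$ players and $K$ types, with $M=\min\{N,K\}$ and any $\rho\in(0,1]$. Section~\ref{sec:lower} gives the parameter ranges of the lower bounds.}
\label{tab}
\end{table}

\section{Related Work}

Ad hoc teamwork concerns cooperation with unfamiliar teammates \citep{stone,mirsky}. The closest work is that of \citet{jin}, which extends the public agent method \citep{nayyar} to ordered capabilities. We take from it the model, the informed policies and the idea of accumulating losses. \citet{hamade} show empirically that the strongest chess engine need not be the best partner for a weak one, and \citet{tisnikar} estimate a partner's capabilities from interaction. We know of no earlier bound on the return in the model of \citet{jin} beyond the classical $O(\eps H)$.

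Agents with mismatched models have also been studied. \citet{dimitrakakis} optimize a helper that knows its partner's incorrect model. \citet{radanovic} bound the regret of one learner over many episodes with a slowly changing partner. \citet{anwar} train agents on noisy copies of a game drawn from a common prior. In our setting all players adapt, roles are unknown, and there is one episode and no prior.

Finally, our analysis builds on error bounds for a single greedy planner \citep{williams,singh}. \citet{scherrer} remove a horizon factor from approximate dynamic programming by scheduling several policies centrally. Our factor has a different cause, and must be removed without a scheduler. The lengthening windows in our protocols resemble timeouts in partially synchronous consensus \citep{dwork}, and checking coarse planners against finer ones follows \citet{lepski}. Our first lower bound uses interleaved partitions, as in the electronic mail game \citep{rubinstein}.

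\section{Background and Setting}

A team of $N\ge2$ players controls a finite Markov decision process with rewards $r(s,a)\in[0,1]$, transitions $P$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Each state belongs to one player, the \textbf{mover}, who chooses the action. A \textbf{successor} of $s$ is a state reachable from $s$ in one step under some action. The \textbf{regret} of the team is $V^*(s_0)-\E\sum_t\gamma^tr(s_t,a_t)$, where $V^*$ is the optimal value function.

\subsection{Planning With Approximate Value Functions}

For a real function $V$ on states, let $Q_V(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')$ and $TV(s)=\max_aQ_V(s,a)$. The \textbf{residual}, \textbf{error} and \textbf{loss} of $V$ are
\[
e_V=V-TV,\qquad \err(V)=H\|e_V\|_\infty,\qquad \ell_V(s,a)=TV(s)-Q_V(s,a).
\]
Since $T$ is a contraction, $\|V-V^*\|_\infty\le\err(V)$. A mover \textbf{follows} $V$ if it plays a maximizer of $Q_V$, with ties broken in a fixed public order. Write $\ell^*=\ell_{V^*}$ and
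\[
L_t=\sum_{u<t}\gamma^u\ell^*(s_u,a_u).
\]
By telescoping, the regret equals $\E L_\infty$ \citep{kakade}. Note that $0\le L_\infty\le H^2$.

\subsection{Capability Types and Protocols}

There are $K\ge2$ types. Type $c$ has a value function $V^c$ with $\err(V^c)\le\eps_c$, where $\eps_1\ge\dots\ge\eps_K\ge0$. For instance, depth-limited search gives $V^c=T^c0$ and $\eps_c=\gamma^cH$. The assignment of types $C=(c_1,\dots,c_N)$ is arbitrary. Throughout,
\[
w=\min_ic_i,\qquad \eps=\eps_w,\qquad M=\min\{N,K\}.
\]
A player knows its own type $c$, but not those of its teammates, and can evaluate $V^m$ only for $m\le c$. It sees all states and actions, together with $r(s,\cdot)$ and $P(\cdot|s,\cdot)$ at each visited state. A \textbf{protocol} maps each player's information to its actions.

If everyone followed $V^w$, the regret would be at most $2\eps$ \citep{williams}. The order $\eps$ cannot be improved in the worst case, since the weakest player may have to choose between two actions that it cannot tell apart. In \textbf{oblivious} play each player follows its own value function. Each move then has $\ell^*\le2\eps$, which gives only the bound $2\eps H$.

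\section{Horizon-Free Capability-Aware Teamwork}

No player can compute $L_t$, but each can compute a proxy for it.

\begin{definition}
The \textbf{clock} of $V$ is $B^V_t=\sum_{u<t}\gamma^u\ell_V(s_u,a_u)$. We write $B^c$ for the clock of $V^c$.
\end{definition}

A clock counts the moves of all players, without asking who is at fault. A single increment can be wrong by $2\err(V)$, so one might expect clocks to drift by $H\err(V)$. In fact, under any behavior of the team, $B^V_t$ stays within a constant factor of $L_t$ at all times, up to an additive term of order $\err(V)$ with exponential tails (Lemma~\ref{lem:clock}). The players can therefore run a common schedule indexed by regret. Once they all follow the same accurate function, regret stops accumulating, and so the schedule stops too. In every protocol below, a player whose clock is zero follows its own value function. All proofs are in the appendix.

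\subsection{Teamwork With Known Errors}

Suppose that the bounds $\eps_c$ are public, as they are for depth-limited search. Let $\kappa(\delta)$ be the weakest type with $\eps_c\le\delta$, or $\infty$ if there is none. A player of type $c$ acts as follows.
\begin{enumerate}
\item It rounds $\eps_c$ up to a power of two $\hat\eps_c$ and keeps the clock of type $\kappa(\hat\eps_c)$. If $\eps_c=0$, it keeps $B^c$.
\item On its turn, it rounds its clock down to a power of sixteen $x$ and follows $V^{\min\{c,\,\kappa(x/32)\}}$.
\end{enumerate}
Powers may have negative exponents. The player stores one running sum and consults two value functions per step.

We also allow \textbf{noise} of size $\eta\ge0$. Each player then computes its losses and greedy actions from private estimates of the $Q$ values, each wrong by at most $\eta$. The errors may be chosen adversarially given the past, and the players need not know $\eta$.

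\begin{theorem}[Weakest-member guarantee]\label{thm:main}
For every game and every assignment of types, this protocol has regret $O(\eps+\eta H)$. The constant is absolute.
\end{theorem}

We have not optimized the constant, which is large. In deterministic games a variant has a small constant and also tolerates an opponent, as in cooperative checkers. Let $T$ take a minimum at the opponent's states, so that $V^*$ is the minimax value and $\ell_V\le0$ at those states. A player of type $c$ uses the clock $\max_{u\le t}B^c_u$. It finds the largest power of two $\delta$ such that $9\delta$ is at most its clock, and follows $V^{\min\{c,\kappa(\delta)\}}$.

\begin{theorem}[Deterministic games with an opponent]\label{thm:det}
With deterministic transitions and no noise, this variant earns at least $V^*(s_0)-30\eps$ against every opponent.
\end{theorem}

The remaining protocols are for the noise-free setting.

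\subsection{Teamwork With Unknown Errors}

A learned value function rarely comes with an error bound. We now hide the numbers $\eps_c$ from the players. The resulting guarantees hold with $\eps=\max_{c\ge w}\err(V^c)$, the actual error.

\subsubsection{Relative Errors}

First suppose that type $c$ knows how much the types it can simulate differ from one another. That is, it knows $d(m,m')=H\|e_{V^m}-e_{V^{m'}}\|_\infty$ for $m,m'\le c$. For $\delta>0$ define the \textbf{$\delta$-checkpoints} by $p_0=1$ and
\[
p_{j+1}=\min\{m>p_j: d(p_j,m)>2\delta\},
\]
for as long as this set is nonempty. Each player can compute the checkpoints up to its own type.

A player of type $c$ uses the clock $B^c$. When the clock lies in $[16^{2k+b},16^{2k+b+1})$, with $k\in\mathbb Z$ and $b\in\{0,1\}$, it sets $\delta=256^k/2560$. It takes the last $\delta$-checkpoint $p_j\le c$ with $j\equiv b\pmod2$. It follows $V^{p_j}$ if this checkpoint exists and $d(p_j,c)\le4\delta$, and follows $V^c$ otherwise.

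\begin{theorem}[Relative errors]\label{thm:relative}
This protocol has regret $O(\eps\log M)$.
\end{theorem}

\subsubsection{No Knowledge of Errors}

Now suppose that the players know nothing beyond the order of the types. They can still compare value functions along the trajectory. Define
\begin{equation}\label{eq:U}
U^V_t(s)=\gamma^tV(s)+\sum_{u<t}\gamma^ue_V(s_u),
\end{equation}
and write $U^m$ and $U^*$ when $V$ is $V^m$ and $V^*$. For $m\le c$, a player of type $c$ tracks the \textbf{discrepancy}
\[
g^c_t(m)=\max\big\{|U^m_{u+1}(s)-U^c_{u+1}(s)| : u\le t,\ s\text{ a successor of }s_u\big\}.
\]

The team runs a binary search for $w$. Let $n=\lfloor\log_2K\rfloor+1$. For each power of two $x$, divide the range $[x,2x)$ of the clock $B^c$ into $n$ equal \textbf{phases}, and set $\delta=x/(128n^2)$. On entering this range, the player resets its search interval to $[1,K]$. Its \textbf{candidate} $m$ is the midpoint of the interval, rounded down.
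\begin{enumerate}
\item On its turn, it follows $V^m$ if $m\le c$ and $g^c_t(m)\le5\delta$. Otherwise it follows $V^c$.
\item When its clock passes the end of a phase, it keeps the part of the interval above $m$ if $m\le c$ and $g^c_t(m)>2\delta$. Otherwise it keeps the part below $m$.
\end{enumerate}
Skipped phases are processed in order. While the interval is empty, the player follows $V^c$.

\begin{theorem}[Unknown errors]\label{thm:unknown}
This protocol has regret $O(\eps\log M\log^2K)$.
\end{theorem}

\subsection{Competing With the Informed Policy}\label{sec:informed}

If types were public, strong players could steer away from states where weak ones err, and the regret could be far below $\eps$. Learning to play this informed policy is the objective of \citet{jin}. We formalize their construction as follows, again with public bounds $\eps_c$.

Each assignment $C$ with top type $c$ has a value function $V^C$ that types $c$ and above can evaluate, and $V^{(c,\dots,c)}=V^c$. Write $C\wedge m$ for $C$ with every entry capped at $m$. In the \textbf{informed policy} $\Pi^C$, players of type $c$ follow $V^C$, and a player of type $c_i<c$ acts as in $\Pi^{C\wedge c_i}$. Let $T^C$ be $T$ with the maximum replaced by this prescribed action at the weaker players' states. We assume $H\|V^C-T^CV^C\|_\infty\le\eps_c$. If $J^C$ is the true value function of $\Pi^C$, the benchmark is
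\[
\Delta(C)=\eps_c+\|V^*-J^C\|_\infty .
\]
It involves the error bound of the \emph{strongest} player only. Weaker players are charged for the regret they actually cause, from the worst starting state.

Fix $\rho\in(0,1]$ and let $\Lambda=c_0(N+K+\ln(2H/\rho))$ for a large absolute constant $c_0$. There is a \textbf{stage} for each $\delta=8^k\rho\le H$ with $k\ge0$. If $m=\kappa(\delta)$ is finite, the stage opens the first time that $B^m_t>\Lambda\delta$. A player of type $c$ is in the largest open stage with $\kappa(\delta)\le c$, and follows $V^c$ if there is none.

A stage maintains a set $\W$ of suspected weak players and a guess $v$ of their type, initially $\emptyset$ and $1$. If $\W\ne\emptyset$ and $v<m$, let $\hat V$ be the value function of the assignment that gives type $v$ to $\W$ and type $m$ to everyone else. Otherwise let $\hat V=V^m$. At each step, a player in the stage does the following.
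\begin{enumerate}
\item While $|\hat V-V^m|>3\delta$ at the current state or one of its successors, it increments $v$.
\item If it is the mover, it follows $\hat V$.
\item If the mover was outside $\W$ and did not follow $\hat V$, it adds the mover to $\W$. If the mover was already in $\W$, $v<m$, and the mover did not follow $V^v$, it increments $v$.
\end{enumerate}
A player never adds itself to $\W$, so the assignment above has top type $m$.

\begin{theorem}[Two levels of capability]\label{thm:two}
Let $w'$ be the second lowest distinct type in $C$, or $w$ if all types are equal. This protocol has regret $O\big(\Lambda\cdot(\Delta(C\wedge w')+\rho)\big)$.
\end{theorem}

When at most two types are present, and in particular for every two-player team, $C\wedge w'=C$. The benchmark is then the informed policy itself.

\section{Lower Bounds}\label{sec:lower}

We give three families of hard games. In all of them the players may know the whole transition function, share a random seed, and use their actions in any way.

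Each game is a tree of depth $D\le H/2$, with short branches padded by single-action states. Inner nodes have reward zero, and each leaf $z$ is absorbing with reward $u(z)$, its \textbf{payoff}. Since $\gamma^D\ge1/2$, losing $x$ in expected payoff costs regret at least $Hx/2$. A player \textbf{plans with} payoffs $u'$ if its value function is obtained by backward induction with $u'$ in place of $u$. The residual is then zero at inner nodes and $u'-u$ at leaves, so the error is $H\|u'-u\|_\infty$.

\subsection{Simulation Is Necessary}

The \textbf{Staircase} game has $R=2\lfloor H/4\rfloor$ rounds, with $A=6R$ actions at each node. Player 1 moves in odd rounds and player 2 in even rounds. Between rounds, nature chooses uniformly among $X$ children, where $X$ is large. Each decision node $h$ has one correct action $f(h)$. Let $\lambda(z)$ be the last round with an incorrect action on the path to $z$, or $0$ if there is none. With $\beta=\eps/H$, set
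\[
u=1-2\beta\lfloor\lambda/2\rfloor,\qquad u'=1+\beta-2\beta\lceil\lambda/2\rceil .
\]
Player 1 knows the true payoffs $u$. Player 2 plans with $u'$, which has error $\eps$. Neither can evaluate the other's function. After each mistake, only the player who is not moving knows the correct action.

\begin{theorem}[No simulation]\label{thm:nosim}
Let $H\ge4$ and $0<\eps\le1$. Every protocol has regret at least $\eps H/16$ in some Staircase game.
\end{theorem}

Thus oblivious play is optimal up to a constant when simulation is unavailable. The theorem also shows that the term $\eta H$ in Theorem~\ref{thm:main} is necessary for $\eta\le1$: take $\eps=\eta$ in the construction and regard player 2's values as noisy estimates of the exact ones.

\subsection{Unknown Errors Have a Price}

The \textbf{Lucky Half} game has $R=\min\{\lfloor\log_2M\rfloor,\lfloor H/2\rfloor\}$ rounds. Its nodes at depth $k$ are the dyadic blocks $I\subseteq\{1,\dots,2^R\}$ of size $2^{R-k}$, and singletons are leaves. At an inner node $I$, player $\min I$ either \emph{stops}, ending the game, or \emph{continues} to a uniformly random half of $I$. Let $\beta=1/(4R)$. An outcome reached after $k$ continuations has payoff $u=1/2-\beta k$. If its last block is $I$, type $c\le2^R$ plans with
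\[
u^c=\begin{cases}u+2\beta & c\notin I,\\ u-\beta & c\in I\text{ and the game was stopped},\\ u&\text{otherwise.}\end{cases}
\]
Any remaining types are exact.

\begin{theorem}[Price of unknown errors]\label{thm:log}
Let $H\ge2$. Suppose that a protocol given only relative errors has regret at most $\Gamma\cdot\max_{c\ge w}\err(V^c)$ on every instance. Then $\Gamma\ge R/4$.
\end{theorem}

\subsection{Three Levels Are Too Many}

The \textbf{Corridor} game has three players, three types and $R=\lfloor H/4\rfloor$ rounds. In each round player 1 either walks on or leaves by one of two doors. One door $f\in\{1,2\}$, the same in all rounds, is safe. After each of the first $R-1$ rounds, player 2 either walks on or quits. Walking on in round $R$ reaches the end. With $\alpha=1/(2R)$, the payoffs are as follows.
\begin{center}
\begin{tabular}{l|c|c|c|c}
\toprule
Outcome & Game I & Game II & Type 1 plans with & Type 2 plans with\\
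\midrule
Safe door in round $k$ & $1-(k-1)\alpha$ & 0 & 0 & $1-(k-1)\alpha$\\
Other door & 0 & 0 & 0 & 0\\
Quit after round $k$ & $1-k\alpha$ & 0 & 0 & $1/(k+2)$\\
End & $1/2$ & 1 & 1 & 0\\
\bottomrule
\end{tabular}
\end{center}
After each outcome, player 3 either collects the payoff or forfeits it. Types 1 and 2 have these two actions reversed, and type 3 plans with the true payoffs. Each $V^C$ is computed by backward induction from the payoffs of its top type, with the weaker players' actions fixed. The public bounds are $\eps_1=\eps_2=H$ and $\eps_3=0$.

\begin{theorem}[Three levels of capability]\label{thm:three}
Let $H\ge4$. For every protocol there are a Corridor game and an assignment $C$ for which the regret is at least $H/8$, although $\Delta(C')\le4$ for every $C'\ge C$.
\end{theorem}

Here $C'\ge C$ is meant entrywise, so the informed team remains good under any upgrade of its members. Oblivious play always has regret at most $H\max_{C'\ge C}\Delta(C')$, because a player's oblivious action is its informed action when all its teammates have type $K$. Against this benchmark, no protocol beats oblivious play by more than a constant factor in the worst case.

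\section{Conclusion}

Mixing accurate planners can multiply their error by the horizon, and signaling does not prevent this. If stronger agents can simulate weaker ones, a team can avoid the multiplication by using its own accumulated regret as a shared clock. This recovers the worst-case guarantee of the weakest member, and competes with the informed policy for two levels of capability but not for three. We leave open whether the factor $\log^2K$ in Theorem~\ref{thm:unknown} and the factor $N+K$ in Theorem~\ref{thm:two} can be reduced.

\appendix
\section{Deferred Proofs}

Let $\F_t$ be generated by the players' seeds and by the states, noise and actions up to and including time $t$. Set $G^V_t=U^V_t(s_t)-U^*_t(s_t)$. We begin with four lemmas.

\begin{lemma}\label{lem:drift}
For every $V$ and every behavior of the team:
\begin{enumerate}
\item[(a)] $|U^V_t(s)-U^*_t(s)|\le\err(V)$ for all $t$ and $s$.
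\item[(b)] $\E[G^V_{t+1}\mid\F_t]=G^V_t+\gamma^t\ell^*(s_t,a_t)-\gamma^t\ell_V(s_t,a_t)$.
\item[(c)] If $|U^V_{t+1}-U^*_{t+1}|\le D$ at all successors of $s_t$, then $\gamma^t\ell^*(s_t,a)\le\gamma^t\ell_V(s_t,a)+2D$ for all $a$.
\item[(d)] Let $\sigma\le\tau$ be stopping times such that, whenever $\sigma<\tau$, $|G^V_t|\le D$ for $\sigma\le t\le\tau$. Then on $\{\sigma<\infty\}$,
\[
\E[L_\tau-L_\sigma\mid\F_\sigma]\le2D+\E[B^V_\tau-B^V_\sigma\mid\F_\sigma].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e_{V^*}=0$, the two terms of \eqref{eq:U} contribute at most $\gamma^t\err(V)$ and $(1-\gamma^t)\err(V)$ to the difference in (a). Next, the definitions give, for every action $a$,
\[
\sum_sP(s|s_t,a)U^V_{t+1}(s)=U^V_t(s_t)-\gamma^tr(s_t,a)-\gamma^t\ell_V(s_t,a).
\]
Subtracting the same identity for $V^*$ proves (b). Under the hypothesis of (c), it also shows that $\gamma^t(\ell^*-\ell_V)(s_t,a)$ varies by at most $2D$ over $a$. This quantity is nonpositive at an optimal action, which proves (c). For (d), stop the martingale $G^V_t-L_t+B^V_t$ at $\min\{\tau,\sigma+k\}$ and let $k\to\infty$, using monotone convergence.
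\end{proof}

\begin{lemma}\label{lem:clock}
Let $D>0$, $\theta\in(0,1]$ and $z\ge0$.
\begin{enumerate}
\item[(a)] Let $G_t,x_t,y_t$ be adapted, with $|G_t|\le D$, $x_t,y_t\ge0$ and $\E[G_{t+1}\mid\F_t]=G_t-x_t+y_t$. Put $X_t=\sum_{u<t}x_u$ and $Y_t=\sum_{u<t}y_u$. Then
\[
\Pr[\exists t: X_t>(1+\theta)Y_t+z\mid\F_0]\le2e^{-\theta z/(4D)}.
\]
\item[(b)] If $\err(V)\le D$, then $\xi_V(\theta):=\sup_t\big(|B^V_t-L_t|-\theta L_t\big)\ge0$ satisfies $\Pr[\xi_V(\theta)>z]\le4e^{-\theta z/(4D)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a=2D/\theta$, $b=(1+\theta)a$ and $W_t=G_t+a+D\in[a,b]$. Then
\[
\E[W_{t+1}\mid\F_t]=W_t\Big(1+\frac{y_t-x_t}{W_t}\Big)\le W_te^{y_t/a-x_t/b}.
\]
So $W_te^{(X_t-(1+\theta)Y_t)/b}$ is a nonnegative supermartingale that starts at no more than $b$. On the event in (a) it exceeds $ae^{z/b}$. Ville's maximal inequality bounds the probability by $(b/a)e^{-z/b}$, and $b\le4D/\theta$.

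For (b), apply (a) to $G^V$ and to $-G^V$, using Lemma~\ref{lem:drift}. Outside the two exceptional events, $B^V_t\le(1+\theta)L_t+z$ and $B^V_t\ge(L_t-z)/(1+\theta)\ge(1-\theta)L_t-z$ for all $t$.
\end{proof}

Integrating the tail, with a union bound over the at most $M$ types present, gives
\begin{equation}\label{eq:xi}
\E\,\xi_V(1/2)\le32\err(V),\qquad \E\max_i\xi_{V^{c_i}}(\theta)\le\frac{4\eps}{\theta}\big(1+\ln(4M)\big).
\end{equation}

\begin{lemma}\label{lem:window}
Suppose that every player's clock $b_t$ satisfies $|b_t-L_t|\le L_t/2+\xi$ for all $t$, where $\xi$ is a random variable. Let $x>0$ and $\eta H\le D\le x/4$. Suppose that, up to noise $\eta$, a mover with clock below $16x$ follows a function of error at most $D$, and that all movers with clock in $[x,16x)$ follow one fixed such function $V$. Then
\[
\Pr[L_\infty>48x]\le\Pr[\xi>x/2]+\frac Dx\Pr[L_\infty>3x].
\]
\end{lemma}

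\begin{proof}
A noisy greedy action has loss at most $2\eta$ for the function followed. Let $\sigma$ be the first time with $L_t>3x$, and let $\tau$ be the first $t\ge\sigma$ with $\ell_V(s_t,a_t)>2\eta$. By Lemma~\ref{lem:drift}(d), $\E[L_\tau-L_\sigma\mid\F_\sigma]\le2D+2\eta H\le4D$.

Suppose that $\xi\le x/2$ and $L_\infty>48x$. While $L_t\le10x$, all clocks are below $16x$, so by Lemma~\ref{lem:drift}(c) a step adds at most $2D+2\eta\le x$ to $L$. Hence $L_\sigma\le4x$. While $3x<L_t\le10x$, all clocks lie in $[x,16x)$, so the mover follows $V$. Hence $L_\tau>10x$, whether or not $\tau$ is finite. Thus $L_\tau-L_\sigma>6x$. Given $\sigma<\infty$, Markov's inequality bounds the probability of this by $4D/(6x)\le D/x$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $Z\ge0$, $q\ge2$ and $y_k=q^ky_0>0$. Suppose that $\Pr[L_\infty>y_{k+1}]\le\Pr[Z>y_k]+\Pr[L_\infty>y_k]/(2q)$ for all $k\ge0$. Then $\E L_\infty\le3qy_0+4q^2\E Z$.
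\end{lemma}

\begin{proof}
The sum $S=\sum_ky_k\Pr[L_\infty>y_k]$ is finite because $L_\infty$ is bounded. Since $\sum_ky_k\mathbf 1[Z>y_k]\le2Z$, the hypothesis gives $S\le y_0+2q\E Z+S/2$. Finally, $\E L_\infty\le y_0+qS$.
\end{proof}

In each application we take $y_0$ to be the smallest admissible grid point. If all grid points are admissible, we let $y_0\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xi$ be $2\eta H$ plus the sum of $\xi_V(1/2)$ over the distinct functions $V$ whose clocks are in use. Noise moves each clock by at most $2\eta H$, so $\xi$ satisfies the first hypothesis of Lemma~\ref{lem:window}. Functions of error zero contribute nothing to the sum. The others have errors bounded by distinct powers of two below $2\eps$, and these powers sum to at most $4\eps$. By \eqref{eq:xi}, $\E\xi\le2\eta H+128\eps$.

Let $x\ge32(\eps+\eta H)$ be a power of sixteen and let $D=x/32$. A mover with clock below $16x$ follows a function of error at most $\max\{\eps,D\}=D$. Since $\kappa(D)\le w$, every mover with clock in $[x,16x)$ follows $V^{\kappa(D)}$. Lemma~\ref{lem:window} therefore gives the hypothesis of Lemma~\ref{lem:sum} on the grid $y=3x$, with $q=16$ and $Z=6\xi$. Both $y_0$ and $\E Z$ are $O(\eps+\eta H)$.
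\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The operator $T$ is still a contraction. So parts (a) and (b) of Lemma~\ref{lem:drift} hold unchanged, and (c) holds at the team's states. With deterministic transitions, (b) reads $L_t-B^V_t=G^V_t-G^V_0$. Hence each player's clock is within $2\eps$ of $\bar L_t=\max_{u\le t}L_u$. The return is $V^*(s_0)-L_\infty$. It suffices to show that $\bar L_t\le15\delta$ for all $t$ and every power of two $\delta\ge\eps$.

Assume inductively that $\bar L_t\le15\delta$. Up to time $t$ all clocks are below $18\delta$, so the team follows functions of error at most $\delta$. Each of its moves adds at most $2\delta$ to $L$, and the opponent's moves do not increase $L$. If $\bar L_t<11\delta$, then $L_{t+1}<13\delta$.

Otherwise let $\sigma\le t$ be the first time with $L_\sigma\ge11\delta$, so that $L_\sigma<13\delta$. From $\sigma$ through $t$, all clocks lie in $[9\delta,18\delta)$, and the team follows $V=V^{\kappa(\delta)}$. Thus $B^V$ does not increase, and $L_{t+1}\le L_\sigma+G^V_{t+1}-G^V_\sigma<15\delta$.
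\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
Let $\xi=\max_i\xi_{V^{c_i}}(1/2)$. Let $x=256^k\ge2560\eps$ and $\delta=x/2560$. Any two types that are at least $w$ are within distance $2\eps\le2\delta$, so at most one $\delta$-checkpoint exceeds $w$.

Let $p_j$ be the last checkpoint that is at most $w$, and let $b=j\bmod2$. Then $p_j$ is every player's last checkpoint of parity $b$. Moreover $d(p_j,c_i)\le d(p_j,w)+2\eps\le4\delta$. With $x'=16^bx$, all movers with clock in $[x',16x')$ therefore follow $V^{p_j}$. Any mover with clock below $16x'\le256x$ follows a function of error at most $\eps+4\delta\le x/512$. Lemma~\ref{lem:window}, applied to $x'$ with $D=x/512$, gives
\[
\Pr[L_\infty>768x]\le\Pr[L_\infty>48x']\le\Pr[\xi>x/2]+\Pr[L_\infty>3x]/512 .
\]
Apply Lemma~\ref{lem:sum} with $y=3x$, $q=256$ and $Z=6\xi$, and use \eqref{eq:xi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
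Let $\xi=\max_i\xi_{V^{c_i}}(1/(24n))$. Fix a power of two $x\ge128n^2\eps$, so that $\delta\ge\eps$, and let $h=x/n$. Phase $j$ is the clock range $[x_j,x_j+h)$, where $x_j=x+jh$.

Define $g^*_t(m)$ like $g^c_t(m)$, with $U^*$ in place of $U^c$. By Lemma~\ref{lem:drift}(a), $g^*_t(m)\le\eps$ for $m\ge w$, and $|g^c_t(m)-g^*_t(m)|\le\eps$ for $c\ge w$. A mover with clock below $2x$ follows some $V^m$ with $g^*_t(m)\le6\delta$. By Lemma~\ref{lem:drift}(c), it adds at most $12\delta\le h/4$ to $L$.

Let $m_0,\dots,m_J=w$ be the candidates of a correct binary search for $w$, so that $J<n$. For each $j$ with $m_j\le w$, let $\sigma_j$ be the first time with $L_t>x_j+h/4$. Let $\tau_j$ be the first $t\ge\sigma_j$ at which $g^*_t(m_j)>4\delta$ or the action does not follow $V^{m_j}$. If $\sigma_j<\tau_j$, then $|G^{V^{m_j}}_t|\le4\delta$ for $\sigma_j\le t\le\tau_j$, since $t\ge1$ and $s_t$ is a successor of $s_{t-1}$. By Lemma~\ref{lem:drift}(d) and Markov's inequality, the event
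\[
E_j=\{\sigma_j<\infty,\ L_{\tau_j}-L_{\sigma_j}\ge h/4\}
\]
has probability at most $(32\delta/h)\Pr[L_\infty>x]=\Pr[L_\infty>x]/(4n)$.

We claim that if $\xi\le h/8$ and $L_\infty>2x$, then some $E_j$ occurs. Suppose that none does. While $L_t\le3x$, every clock is within $h/4$ of $L_t$. We show by induction that every player's candidate in phase $j$ is $m_j$, and that $m_j\ne w$. This is a contradiction at $j=J$. All players start with $m_0$.

If $m_j>w$, each player has either $c<m_j$ or $g^c_t(m_j)\le2\eps\le2\delta$ at all times. So each correctly keeps the lower part of its interval.

If $m_j\le w$, the bound on a single step gives $L_{\sigma_j}\le x_j+h/2$. As $E_j$ fails, $x_j+h/4<L_{\tau_j}<x_j+3h/4$. So $\tau_j$ is finite, and at that time every player is in phase $j$. If $g^*_{\tau_j}(m_j)\le4\delta$, the mover would follow $V^{m_j}$, contradicting the definition of $\tau_j$. Hence $g^*_{\tau_j}(m_j)>4\delta$, and so $m_j<w$. Discrepancies never decrease. Every player therefore leaves the phase with discrepancy above $3\delta$ and correctly keeps the upper part. This proves the claim.

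It follows that $\Pr[L_\infty>2x]\le\Pr[8n\xi>x]+\Pr[L_\infty>x]/4$. Lemma~\ref{lem:sum} with $q=2$, together with \eqref{eq:xi}, gives regret $O(n^2\eps+n\E\xi)=O(n^2\eps\log M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Write $\Delta=\Delta(C\wedge w')$. If no stage is at least $\Delta$, then $\Delta>H/8$ and the bound is trivial. Otherwise let $\delta\le8\Delta+\rho$ be the least such stage, and let $m=\kappa(\delta)$. Since $\eps_{w'}\le\delta$, we have $m\le w'$. The set $\W^*=\{i:c_i<m\}$ is therefore empty or consists of the players of type $w<w'$. Let $\sigma$ be the time at which stage $\delta$ opens, and let $\tau$ be the first time at which a larger stage opens.

\emph{Single steps.} Before $\tau$, every move has $\ell^*\le8\delta$. A mover in a stage follows a function that is within $4\delta$ of $V^*$ at all successors. A mover in no stage either has error at most $\eps_{w'}\le\delta$, or has type $w<w'$ and acts as in $\Pi^{C\wedge w'}$. In the last case $\ell^*(s_t,a_t)\le V^*(s_t)-J^{C\wedge w'}(s_t)\le\delta$.

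\emph{Number of guesses.} During $[\sigma,\tau)$, the players in $\W^*$ are in no stage and follow $V^w$. All other players are in stage $\delta$ and hold the same pair $(\W,v)$. Hence $\W\subseteq\W^*$. If $\W^*$ is empty, the pair never changes.

Otherwise $w<m$. Suppose that $v=w$ and $\W\ne\emptyset$. The fixed point $V^\circ$ of the corresponding operator is the optimal value when the players in $\W$ follow $V^w$. So $V^*\ge V^\circ\ge J^{C\wedge w'}\ge V^*-\delta$. Since $\|\hat V-V^\circ\|_\infty\le\delta$ and $\|V^m-V^*\|_\infty\le\delta$, rule 1 does not increment $v$. Neither does rule 3. When $\W$ is empty, $v$ is never incremented. Thus $v\le w$ throughout, and the pair takes at most $N+K$ values.

\emph{Cost of a guess.} Call a maximal interval of $[\sigma,\tau)$ on which rule 2 uses the same pair a round. All moves of a round, except possibly the last, agree with the informed policy of the guessed assignment. Let $\hat T$ be the operator of that assignment and let $t_0$ be the start of the round. Consider
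\[
G_t=\gamma^t(\hat V-V^*)(s_t)+\sum_{t_0\le u<t}\gamma^u(\hat V-\hat T\hat V)(s_u),
\]
stopped at the first disagreeing move or when the round is over. Rule 1 gives $|G_t|\le5\delta$. As in Lemma~\ref{lem:drift}(b), the drift of $G$ before it stops is $\gamma^t\ell^*(s_t,a_t)$.

Apply Lemma~\ref{lem:clock}(a) to $-G$, with $y_t=0$ and $\theta=1$. Given $\F_{t_0}$, the increase of $L$ up to the stopping time exceeds $z$ with probability at most $2e^{-z/(20\delta)}$. Including the last move, the increase $Y$ over the round satisfies $\E[e^{Y/(40\delta)}\mid\F_{t_0}]\le3e^{1/5}\le4$. Multiplying over the rounds gives
\[
\Pr[L_\tau-L_{\min\{\sigma,\tau\}}>\Lambda\delta]\le4^{N+K}e^{-\Lambda/40}.
\]

\emph{No larger stage opens.} By Lemma~\ref{lem:clock}(b), each stage $\delta'\ge\delta$ satisfies
\[
|B^{\kappa(\delta')}_t-L_t|\le L_t/2+\Lambda\delta'/4\quad\text{for all }t,
\]
except with probability $4e^{-\Lambda/32}$. There are at most $1+\log_8(H/\rho)$ stages. For large $c_0$, all the exceptional events together have probability at most $\rho/H^2$.

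Outside them, $L_t\le2.5\Lambda\delta$ for $t<\sigma$. Hence $L_{\min\{\sigma,\tau\}}\le2.5\Lambda\delta+8\delta\le3\Lambda\delta$, and $L_\tau\le4\Lambda\delta$. If a stage $\delta'\ge8\delta$ opened at a finite time $\tau$, we would have
\[
\Lambda\delta'<B^{\kappa(\delta')}_\tau\le6\Lambda\delta+\Lambda\delta'/4\le\Lambda\delta',
\]
which is impossible. So $\tau=\infty$ and $L_\infty\le4\Lambda\delta$. Since $L_\infty\le H^2$ always, the regret is at most $4\Lambda\delta+\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nosim}]
Choose $X$ so large that $(AX)^Re^{-2X/A^2}\le1/A$. Draw the values $f(h)$ independently and uniformly, and fix the players' seeds. Call a node \emph{cold} if it is the root or if the action at its parent was incorrect.

Fix a round $k$, and condition on all values of $f$ except those at the cold nodes of round $k$. Every leaf below such a node has $\lambda\ge k-1$. Changing $f$ at the node can only move $\lambda$ between $k-1$ and $k$. The payoff function known to the mover of round $k$ takes the same value at these two levels. That function is therefore fixed by the conditioning, and so is the mover's action at every node of round $k$. Its actions at the cold nodes of this round are thus correct independently, each with probability $1/A$.

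For $k\ge2$, each incorrect action at a node of round $k-1$ leads to $X$ cold children. By Hoeffding's inequality and a union bound, with probability at least $1-1/A$ the mover is correct on at most a $2/A$ fraction of every such group. Nature's choice within the group is independent of $f$ and of earlier play. Hence the first correct action occurs in round $k$ with probability at most $3/A$. This bound also holds for $k=1$.

With probability at least $1-3R/A=1/2$, every action is incorrect and the payoff is $1-\beta R$. The optimal payoff is $1$. Averaging over the seeds, some $f$ has regret at least $(H/2)(\beta R/2)=\eps R/4\ge\eps H/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
We measure values in units of payoff. At a node $I$ of depth $k$, type $c$ has value $1/2-\beta k+2\beta$ if $c\notin I$. If $c\in I$, backward induction shows that its value is $1/2-\beta k$. Indeed, continuing is worth
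\[
\tfrac12\big(\tfrac12-\beta(k+1)\big)+\tfrac12\big(\tfrac12-\beta(k+1)+2\beta\big)=\tfrac12-\beta k,
\]
and stopping is worth $\beta$ less. So continuing is uniquely optimal under $u^c$ at every inner node containing $c$.

Consider a second instance with true payoffs $u^c$, which lie in $[0,1]$. All its players have type $c$, the functions $V^1,\dots,V^c$ are unchanged, and all higher types use $V^c$. The guarantee forces zero regret in this instance. Hence, for almost every seed, each inner node containing $c$ is reached with positive probability and its mover continues.

Return to the Lucky Half game. Give player $i\le2^R$ type $i$, and give any other players type 1. At node $I$, player $c=\min I$ has the same information as in the second instance for $c$, including the relative errors. So it continues almost surely. The team loses $\beta R$ in payoff compared with stopping at once, and its regret is at least $H\beta R/2$. All errors are at most $2\beta H$, so $\Gamma\ge R/4$.
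\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
We use Game I with $C=(1,2,3)$ and Game II with $C=(3,2,3)$. Backward induction gives the following informed actions. In $\Pi^{(1,1,1)}$, player 1 always walks on. In $\Pi^{(1,2,2)}$, player 2 always quits. In $\Pi^{(2,2,2)}$, player 1 takes the safe door and player 2 walks on. For every $C'\ge C$, player 3 has type 3, so $\Delta(C')=\|V^*-J^{C'}\|_\infty$, and the players of type 3 respond optimally to the others.

In Game I, taking the safe door is optimal for player 1, and both actions are optimal for player 2. If $c_1'\ge2$, every constrained action is therefore optimal, and $\Delta(C')=0$. If $c_1'=1$, player 2 quits or does at least as well. The payoff lost from any state is then at most $\alpha$, so $\Delta(C')\le\alpha H\le4$. In Game II, the only possible constraint is that player 2 walks on. This is optimal, so $\Delta(C')=0$.

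Now fix a protocol. Let $E_f$ be the set of seeds for which player 2, with type 2 and safe door $f$, would quit somewhere along the history in which both players keep walking. This set is the same in Games I and II, because player 2's information is the same. If $\Pr[E_f]\ge1/4$ for some $f$, then in Game II the payoff is $0$ rather than $1$ with probability at least $1/4$. The regret is then at least $H/8$.

Otherwise, with probability at least $1/2$ neither $E_1$ nor $E_2$ occurs. Fix such a seed and consider Game I. Player 1 has type 1, so its information does not depend on $f$. Either it never takes a door, and the payoff is at most $1/2$, or the first door it takes is unsafe for one value of $f$. In both cases the payoff averaged over $f$ is at most $1/2$, while the optimum is $1$. For some $f$ the expected payoff lost is at least $1/4$, and the regret is at least $H/8$.
\end{proof}

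\end{document}
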